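# A Short Proof that TSDM Attains Feasible Mean and Temporal Variance Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-Stage Deficit Matching (TSDM), introduced by Wang and Hou, schedules $N$ nodes over $M<N$ channels on which transmissions succeed independently with fixed probabilities. Their main theorem states that, for all targets satisfying the first-stage feasibility conditions, each node's deliveries have the prescribed mean and temporal variance. We give a short proof under the same assumptions. It rests on one lemma: the fourth moment of the scheduling weights grows at most linearly in time. The centered delivery count is therefore a martingale plus a negligible remainder. This gives almost sure convergence of the throughput, a central limit theorem, and convergence of the normalized second moment, for any non-anticipating tie-breaking rule. No Markov chain theory is used.

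**Keywords:** wireless scheduling, temporal variance, max-weight matching, martingales

## 1 INTRODUCTION

Two sensors with equal throughput can differ greatly in the freshness of their data, because one may deliver regularly and the other in bursts. Second-order analysis measures this difference by the temporal variance of the delivery process, and uses it to approximate the Age of Information (AoI) [2]. A scheduler built on this approach has to control both a mean and a variance for every node.

Wang and Hou [1] designed TSDM to do this over heterogeneous unreliable channels. Its first stage chooses targets, and its second stage pursues them with the Weighted Matching Deficit (WMD) rule. Their main result [1, Theorem 1] says that WMD attains every feasible target. The proof passes through three lemmas, a positive recurrence claim for the weights, and a computation of covariances between channels.

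The theorem needs much less than recurrence. It is enough that the weight matrix $W(T)$ is negligible on the scale $\sqrt T$ in mean square and on the scale $T$ almost surely. Both follow from the crude bound $\mathbb E\|W(T)\|^4\le CT$. This bound holds because the one-step drift of $\|W\|^4$ is at most a cubic in $\|W\|$ with negative leading coefficient.

This paper makes the following contributions.

- We prove [1, Theorem 1] under its original hypotheses from this single estimate. The only results we quote are Birkhoff's theorem and the martingale strong law and central limit theorem, which the original proof also needs.
- The same argument shows that the normalized second moments converge, for nodes and for node–channel pairs.
- We give feasible targets for which the weights never revisit a state. Avoiding recurrence therefore also avoids a gap in the original argument.

Section 2 discusses earlier work. Sections 3–5 set out the model, the standard tools, and the policy. Section 6 contains the whole proof. Section 7 compares it with the original, and Section 8 concludes.

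## 2 RELATED WORK

Guo et al. [2] introduced variance-weighted deficits for ON/OFF channels. Wang and Hou [3] adapted them to unreliable transmissions, and then extended them to heterogeneous channels in [1], which is the closest work to ours. From these papers we take the splitting of a deficit into a common part and a weight. The martingale property of the common part and the conditional independence of channels are used in [1] as well. However, all three papers control the weights through the Foster–Lyapunov theorem. We know of no proof of the multichannel theorem other than the one in [1].

In queueing theory, the negligibility of such weights is called state space collapse. Eryilmaz and Srikant [4] and Maguluri and Srikant [5] obtain negative drift by comparing the max-weight schedule with a rate vector perturbed within a face of the capacity region. Our Eq. (8) is their device, applied to WMD. They then appeal to general moment bounds, such as that of Hajek [6], and work in steady state.

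Hajek [6] and Pemantle and Rosenthal [7] derive bounds that are uniform in time from negative drift, without Markov assumptions. Their theorems could be applied after Eq. (8), but they are stronger than we need and take longer to prove. Neely [8, Theorem 7] uses a fourth-moment drift analysis to bound time-averaged third moments of queues, also without recurrence. Thus the use of a fourth power is not new either. Our contribution is to see that its crudest consequence suffices for the second-order guarantee.

## 3 SYSTEM MODEL

We use the model of [1], with nodes $i=1,\dots,N$, channels $j=1,\dots,M$, and $M<N$. A *matching* is an $N\times M$ zero–one matrix with exactly one 1 in each column and at most one 1 in each row. In slot $t=1,2,\dots$, the scheduler chooses a matching $A(t)$, and node $i$ transmits on channel $j$ if $A_{ij}(t)=1$.

Let $H^{t-1}$ be the history just before the transmissions of slot $t$, including the choice of $A(t)$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid H^{t-1}]$. Given $H^{t-1}$, the $M$ scheduled transmissions succeed independently, with probability $p_{ij}\in(0,1]$ for the pair $(i,j)$. Let $Z_{ij}(t)$ be the indicator of a delivery by node $i$ on channel $j$, so that
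$$
\mathbb E_t Z_{ij}(t)=p_{ij}A_{ij}(t),
$$
and let $Z_i(t)=\sum_j Z_{ij}(t)$.

For a process $X$, we write $\Delta X(t)=X(t)-X(t-1)$. For matrices, $\langle u,v\rangle=\sum_{i,j}u_{ij}v_{ij}$ and $\|u\|^2=\langle u,u\rangle$.

## 4 SECOND-ORDER STATISTICS AND STANDARD TOOLS

The *mean* of a delivery process $Z$ is the almost sure limit $\mu$ of $T^{-1}\sum_{t\le T}Z(t)$. Its *temporal variance* is defined through
$$
T^{-1/2}\sum_{t\le T}\bigl(Z(t)-\mu\bigr).
$$
For nodes, [1] takes the second moment of the limit of this quantity, where the limit is in distribution as in [2]. For node–channel pairs, it takes the limit of the second moments. We will prove both versions in both cases.

We use two textbook facts.

**Fact 1 (Birkhoff [9]).** *A nonnegative $N\times M$ matrix with column sums equal to 1 and row sums at most 1 is a convex combination of matchings.*

This reduces to the usual statement for doubly stochastic matrices by appending $N-M$ columns that share each row's slack equally.

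**Fact 2 (martingale limit theorems [10, Theorem 2.18 and Corollary 3.1]).** *Let $Q$ be a real martingale with respect to $(H^t)$, with $Q(0)=0$ and increments bounded by a constant.*

*(a) $Q(T)/T\to0$ almost surely.*

*(b) If $T^{-1}\sum_{t\le T}\mathbb E_t[\Delta Q(t)^2]\to v$ almost surely for a constant $v>0$, then $Q(T)/\sqrt T\Rightarrow\mathcal N(0,v)$ and $\mathbb E[Q(T)^2]/T\to v$.*

The last assertion follows from orthogonality of the increments and bounded convergence.

## 5 THE TWO-STAGE SCHEDULING POLICY

The first stage of TSDM returns targets $(\mu_{ij},\sigma_{ij}^2)$. Put
$$
r_{ij}=\frac{\mu_{ij}}{p_{ij}},\qquad s_j=\sum_i\frac{\sigma_{ij}}{p_{ij}}.
$$
We call the targets *feasible* if, for all $i$ and $j$,
$$
r_{ij}>0,\qquad \sum_i r_{ij}=1,\qquad \sum_j r_{ij}<1, \tag{1}
$$
$$
\sigma_{ij}>0,\qquad s_j^2=\sum_i r_{ij}\Bigl(\frac1{p_{ij}}-1\Bigr). \tag{2}
$$
The node targets are $\mu_i=\sum_j\mu_{ij}$ and $\sigma_i^2=\sum_j\sigma_{ij}^2$. These are conditions (12)–(16) of [1]. The remaining condition there, (11), compares the targets with the application's throughput and AoI requirements and is not needed here.

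The second stage maintains the deficits, channel-wide deficits, and weights
$$
d_{ij}(t)=\frac{t\mu_{ij}-\sum_{\tau\le t}Z_{ij}(\tau)}{\sigma_{ij}},\qquad
D_j(t)=\frac1{s_j}\sum_i\frac{\sigma_{ij}}{p_{ij}}\,d_{ij}(t),\qquad
W_{ij}(t)=\frac{\sigma_{ij}}{p_{ij}}\bigl(d_{ij}(t)-D_j(t)\bigr).
$$
All three vanish at $t=0$. The WMD rule chooses a matching $A(t)$ that maximizes $\langle W(t-1),A\rangle$. Ties may be broken in any non-anticipating way.

## 6 ACHIEVABLE REGION UNDER THE WMD RULE

Fix feasible targets. The definitions give $\sum_iW_{ij}(t)=s_jD_j(t)-s_jD_j(t)=0$ and
$$
t\mu_{ij}-\sum_{\tau\le t}Z_{ij}(\tau)=\sigma_{ij}D_j(t)+p_{ij}W_{ij}(t). \tag{3}
$$
Since $\sum_i r_{ij}=1$,
$$
\Delta D_j(t)=\frac1{s_j}\Bigl(1-\sum_i\frac{Z_{ij}(t)}{p_{ij}}\Bigr). \tag{4}
$$
Given $H^{t-1}$, this depends only on the one transmission on channel $j$. Hence $\Delta D_1(t),\dots,\Delta D_M(t)$ are conditionally independent, with
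$$
\mathbb E_t\Delta D_j(t)=0,\qquad
\mathbb E_t[\Delta D_j(t)^2]=\frac1{s_j^2}\sum_iA_{ij}(t)\Bigl(\frac1{p_{ij}}-1\Bigr). \tag{5}
$$
In particular, each $D_j$ is a martingale with bounded increments. Taking increments in Eq. (3) shows that, for some constant $c$,
$$
\|\Delta W(t)\|\le c,\qquad \mathbb E_t\Delta W(t)=r-A(t). \tag{6}
$$

We first bound the last term of Eq. (3).

**Lemma 1.** *For feasible targets, there is a constant $C$ such that, under the WMD rule,*
$$
\mathbb E\|W(T)\|^4\le CT\quad\text{for all }T. \tag{7}
$$

*Proof.* By Eq. (1), we can fix $\varepsilon>0$ with $r_{ij}\ge\varepsilon$ and $\sum_jr_{ij}\le1-M\varepsilon$ for all $i,j$. Write $w=W(t-1)$, $x=\|w\|$, and $\delta=\Delta W(t)$.

Suppose $x>0$. The matrix $w/x$ has entries in $[-1,1]$ and zero column sums, so $r+\varepsilon w/x$ is a convex combination of matchings by Fact 1. As $A(t)$ has maximum weight, $\langle w,A(t)\rangle\ge\langle w,r\rangle+\varepsilon x$. By Eq. (6),
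$$
\mathbb E_t\langle w,\delta\rangle\le-\varepsilon x. \tag{8}
$$
This also holds when $x=0$.

Now square the identity $\|W(t)\|^2=x^2+2\langle w,\delta\rangle+\|\delta\|^2$. Apply Eq. (8) to the term $4x^2\langle w,\delta\rangle$, and bound the other terms involving $\delta$ using $|\langle w,\delta\rangle|\le cx$ and $\|\delta\|\le c$. This gives
$$
\mathbb E_t\|W(t)\|^4-\|W(t-1)\|^4\le-4\varepsilon x^3+6c^2x^2+4c^3x+c^4. \tag{9}
$$
The cubic on the right is bounded above on $x\ge0$ by a constant $C$. Take expectations, which are finite because $\|W(t)\|\le ct$, and sum over $t\le T$. ∎

The main theorem follows.

**Theorem 1.** *For feasible targets, under the WMD rule, every node $i$ satisfies*
$$
\frac1T\sum_{t\le T}Z_i(t)\to\mu_i\quad\text{almost surely},
$$
$$
\frac{\sum_{t\le T}Z_i(t)-T\mu_i}{\sqrt T}\Rightarrow\mathcal N(0,\sigma_i^2),
\qquad
\mathbb E\Biggl[\biggl(\frac{\sum_{t\le T}Z_i(t)-T\mu_i}{\sqrt T}\biggr)^{2}\Biggr]\to\sigma_i^2 .
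$$
*The same holds for every pair $(i,j)$, with $Z_{ij},\mu_{ij},\sigma_{ij}^2$ in place of $Z_i,\mu_i,\sigma_i^2$.*

*Proof.* We begin with the mean. Lemma 1 gives $\mathbb E\sum_T\|W(T)/T\|^4<\infty$, so $W(T)/T\to0$ almost surely. Also $D_j(T)/T\to0$ almost surely by Fact 2(a). Hence Eq. (3) gives $T^{-1}\sum_{t\le T}Z_{ij}(t)\to\mu_{ij}$ almost surely. Summing over $j$ gives the claim for node $i$.

For the variance, apply Fact 2(a) to the martingale with increments $Z_{ij}(t)-p_{ij}A_{ij}(t)$. With the limit just proved, this yields $T^{-1}\sum_{t\le T}A_{ij}(t)\to r_{ij}$ almost surely. By Eqs. (5) and (2), the time average of $\mathbb E_t[\Delta D_j(t)^2]$ therefore tends to 1. Let $Q=-\sum_j\sigma_{ij}D_j$. Conditional variances add across channels, so
$$
\frac1T\sum_{t\le T}\mathbb E_t[\Delta Q(t)^2]
=\sum_j\sigma_{ij}^2\cdot\frac1T\sum_{t\le T}\mathbb E_t[\Delta D_j(t)^2]
\to\sum_j\sigma_{ij}^2=\sigma_i^2
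$$
almost surely. By Fact 2(b), $Q(T)/\sqrt T$ converges in distribution to $\mathcal N(0,\sigma_i^2)$, and its second moment tends to $\sigma_i^2$. Finally, Eq. (3) gives
$$
\frac{\sum_{t\le T}Z_i(t)-T\mu_i}{\sqrt T}=\frac{Q(T)}{\sqrt T}-\sum_j\frac{p_{ij}W_{ij}(T)}{\sqrt T}.
$$
The last sum tends to 0 in $L^2$, because $\mathbb E\|W(T)\|^2\le\sqrt{CT}$ by Lemma 1 and Cauchy–Schwarz. It therefore changes neither the limiting distribution nor the limiting second moment. For a pair $(i,j)$, keep only the $j$th term in each sum over channels. ∎

## 7 COMPARISON WITH THE RECURRENCE ARGUMENT

Three parts of the proof in [1] are no longer needed.

- **The matching estimates.** To obtain negative drift, [1] compares the best matching with the heaviest edge (its Lemma 2), uses a decomposition of $r$ with positive mass on every matching, sorts the matchings by weight, and sums by parts. The single comparison behind Eq. (8) replaces these steps.
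- **Recurrence.** The original proof invokes the Foster–Lyapunov theorem (its Lemma 3) and infers from positive recurrence that the scaled weights vanish. Summing Eq. (9) replaces both steps.
- **The covariance computation.** The original proof takes a limit on each channel and then computes the covariances of those limits. Adding the channels first leaves one scalar martingale.

The second change also matters for correctness. The weights are real-valued, and a bounded set can contain infinitely many reachable states.

**Example 1 (feasible targets with no recurrent state).** Take $N=2$, $M=1$, and $p_{11}=p_{21}=1/2$. For an irrational $\alpha\in(0,1)$, set
$$
\mu_{11}=\frac\alpha2,\qquad\mu_{21}=\frac{1-\alpha}2,\qquad\sigma_{11}=\sigma_{21}=\frac14 .
$$
Then $r=(\alpha,1-\alpha)^{\mathsf T}$ and $s_1=1$, so Eqs. (1) and (2) hold. The definitions give
$$
W_{11}(t)=t\Bigl(\alpha-\frac12\Bigr)-\sum_{\tau\le t}\bigl(Z_{11}(\tau)-Z_{21}(\tau)\bigr).
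$$
For $t\ne t'$, the difference $W_{11}(t)-W_{11}(t')$ is irrational. Hence no state is ever visited twice.

Thus [1, Lemma 3] fails if it is read as positive recurrence of the chain on its countable set of reachable states. If it is read as recurrence of a bounded set, a further argument is needed to conclude that $W(T)/\sqrt T\to0$. Lemma 1 gives that conclusion directly, in $L^2$, for all feasible targets.

## 8 CONCLUSIONS

We proved that the WMD rule attains every feasible mean and temporal variance target in the model of [1], using one fourth-moment estimate and the standard martingale limit theorems. The result concerns the delivery statistics themselves. Translating them into AoI still relies on the approximation of [2], and we have not revisited the application to node-homogeneous systems in [1, Section 7].

## REFERENCES

[1] L. Wang and I-H. Hou, "TSDM: A scheduling policy for joint throughput-AoI optimization in multichannel wireless networks," arXiv:2608.05348, 2026.

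[2] D. Guo, K. Nakhleh, I-H. Hou, S. Kompella, and C. Kam, "A theory of second-order wireless network optimization and its application on AoI," in *Proc. IEEE INFOCOM*, 2022. arXiv:2201.06486.

[3] L. Wang and I-H. Hou, "Understanding the fundamental trade-off between age of information and throughput in unreliable wireless networks," in *Proc. ACM MobiHoc*, 2025. arXiv:2508.12185.

[4] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012. arXiv:1104.0327.

[5] S. T. Maguluri and R. Srikant, "Queue length behavior in a switch under the MaxWeight algorithm," arXiv:1503.05872, 2015.

[6] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, pp. 502–525, 1982.

[7] R. Pemantle and J. S. Rosenthal, "Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$," *Stochastic Processes and their Applications*, vol. 82, 1999. arXiv:math/0404093.

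[8] M. J. Neely, "Queue stability and probability 1 convergence via Lyapunov optimization," arXiv:1008.3519, 2010.

[9] G. Birkhoff, "Tres observaciones sobre el álgebra lineal," *Univ. Nac. Tucumán Rev. Ser. A*, vol. 5, pp. 147–151, 1946.

[10] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
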